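\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Self-Terminating Computation of Feedback Control Laws from Few Demonstrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller that steers a nonlinear system into a goal set can be assembled from example trajectories and LQR tracking. Fejlek and Ratschan proved that finitely many such demonstrations suffice, without a bound on their number or a rigorous test for when to stop. In this paper, we give algorithms that stop by themselves. They apply to smooth systems of fixed dimension $n\geq 2$ with known derivative bounds, and the demonstrator may be discontinuous. If the demonstrations end at depth at least $\varepsilon$ in balls of a fixed radius inside the goal set, then $O(\varepsilon^{-(n-1)/2})$ of them suffice. The earlier algorithm can request of the order of $\varepsilon^{-n}$, and our exponent is optimal in the worst case for LQR tracking with a fixed minimal time between switches. We also treat the case where each demonstration has a short segment that either ends well inside the goal set, or ends well inside the initial set and decreases an unknown Lipschitz and semiconcave function by $\delta$. Then $O(\delta^{-n/2-1})$ demonstrations give a switching controller with a reachability certificate. If the function belongs to a known finite-dimensional linear family of smooth functions, $O(\delta^{-n/2}\log(1/\delta))$ suffice.
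\end{abstract}

\section{Introduction}

In this paper, we study how many example trajectories are needed to synthesize a controller that brings a system of ordinary differential equations from every state of an initial set into a goal set. The trajectories come from a demonstrator, such as a trajectory optimizer. Each of them is expensive to compute and has to be stored in the final controller.

Our starting point is the algorithm of Fejlek and Ratschan~\cite{FR}. It simulates the current controller from a dense sequence of states and requests a demonstration whenever a simulation fails a test. Their main result~\cite[Proposition~2]{FR} says that the controller is correct after finitely many iterations. The result does not bound the number of demonstrations, and the algorithm cannot tell when correctness has been reached. Moreover, the user must supply a family of functions that contains a Lyapunov-like function for the demonstrations.

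We keep the tracking controllers and change the loop. From each demonstration we derive a quadratic model of the outcome of tracking it from nearby states. The states that these models do not yet account for are organized into convex cells, and the next demonstration is requested from the centroid of the largest cell. This needs no closed loop simulations. It does need known bounds on the first two derivatives of the dynamics, which~\cite{FR} does not.

We prove the following for every fixed dimension $n\geq 2$, without assuming continuity of the demonstrator.
\begin{itemize}
\item Suppose that demonstrations end at depth at least $\varepsilon$ in balls of radius $r$ inside the goal set. Then the loop stops with a correct controller after $O(r^{-(n+1)/2}\varepsilon^{-(n-1)/2})$ demonstrations (Proposition~\ref{prop:reach}). No Lyapunov-like function is needed.
\item Suppose, as in~\cite{FR}, that segments of demonstrations either end well inside the goal set, or end well inside the initial set and decrease some function by $\delta$. If this function is Lipschitz and semiconcave with known constants, then $O(\delta^{-n/2-1})$ demonstrations give a switching controller with a certificate, without any family of candidates. With a smooth, linearly parametrized family that contains the function, $O(\delta^{-n/2}\log(1/\delta))$ suffice (Proposition~\ref{prop:switch}).
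\item For fixed $\varepsilon$ and an optimal demonstrator, $O(\eta^{-n/2})$ demonstrations bring the cost within $\eta$ of the demonstrator's cost at every initial state (Corollary~\ref{cor:cost}).
\end{itemize}
The constants in these bounds can be exponentially large in the dimension and in the time for which a single demonstration is tracked.

We also give lower bounds for LQR tracking with a fixed minimal time between switches (Proposition~\ref{prop:lower}). They show that the exponents of $\varepsilon$ (for fixed $r$) and of $\eta$ are optimal, and that of the order of $\delta^{-n/2}$ stored segments can be necessary. The algorithm of~\cite{FR} can request of the order of $\varepsilon^{-n}$ demonstrations even for $r=1$.

We proceed as follows. Section~\ref{sec:problem} gives the problem and the related work. Section~\ref{sec:generic} presents the loop independently of any control system. Section~\ref{sec:track} applies it to tracking control and states the main results. Section~\ref{sec:impl} comments on implementation, Section~\ref{sec:examples} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the appendix.

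\section{Problem Statement and Related Work}
\label{sec:problem}

We work with a control system and a cost functional
\begin{equation}
\label{system}
\dot x=F(x,u),\qquad \int_0^T P(x(t),u(t),t)\,\mathrm{d}t,
\end{equation}
where $x\in\R^n$, $n\geq2$, $u\in\R^m$, and $F$ and $P$ are smooth. We are given a compact initial set $I$, a compact goal set $G$, and a demonstrator that produces a trajectory into $G$ from any state in $I$. We want to compute a feedback control law that steers all of $I$ into $G$, using as few calls of the demonstrator as possible.

A \emph{convex body} is a compact convex set with nonempty interior. We assume that $I$ is a finite union of convex bodies, which we call \emph{pieces}. In~\cite{FR}, the demonstrator is available on an open superset $W$ of $I$, and every compact subset of $W$ lies in a finite union of boxes inside $W$. We do not require $G\subset I$. We write $\Ball(x,r)$ for the closed Euclidean ball.

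\begin{Definition}
A function $\Phi$ on a convex set is \emph{$\Lambda$-regular} iff it is $\Lambda$-Lipschitz and $\Phi(y)-\Lambda\norm{y}^2$ is concave.
\end{Definition}

This is the usual notion of semiconcavity~\cite{CS}. On a convex body, every polynomial is $\Lambda$-regular for some $\Lambda$. A finite-valued infimum of $\Lambda$-regular functions is $\Lambda$-regular, so such functions need not be differentiable.

We now turn to related work. Controllers that track a library of trajectories using linear-quadratic regulators (LQR) are known as LQR-trees~\cite{Ted,Reist}. Their original guarantees hold in the limit of infinitely many iterations. Correctness after finitely many iterations is due to~\cite{FR}, from which we take the framework of demonstrators, switching and certificates. The follow-up work~\cite{FR2} improves the generation of demonstrations.

Explicit bounds are available for related nonparametric controllers, namely chain policies~\cite{SM,OLM} and data-driven model predictive control~\cite{PCM}. They come from first-order estimates, which certify a ball around each stored state. For example, the bound in~\cite{PCM} is a covering number at a radius proportional to the tolerance, and so its exponent is $n$. These works have different settings and need less smoothness than we do.

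It is well known that curvature bounds halve such exponents. This occurs in the approximation of convex bodies~\cite{Dud}, of value functions~\cite{GMQ}, and of convex hulls of reachable sets~\cite{LBP}. Local quadratic models have also been used to organize trajectory libraries~\cite{AS}. Adaptive approximation algorithms with such rates~\cite{Rote,Kam,Pir} receive exact information about one fixed convex set or function. A demonstrator does not provide this. Its answers at nearby states may be unrelated, and a later answer may undercut all earlier ones. Our loop has to attain the rate in spite of that.

Querying centroids goes back to Levin~\cite{Lev} and Newman~\cite{New}. Our analysis adapts an idea of Arya, Arya, da Fonseca and Mount~\cite{AAFM}, who use polarity to show that a convex body has few essentially different caps of small volume. We use the idea to count queries to a function that changes during the run. We also use quadratic sup-convolution~\cite{LL}, and a comparison of sublevel sets similar to the engulfing property in~\cite{Gut}. Learning the parameters of a certificate by cutting planes is due to Ravanbakhsh and Sankaranarayanan~\cite{RS}.

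\section{Generic Algorithm}
\label{sec:generic}

In this section, we replace the demonstrator by an abstract \emph{oracle} on a convex body $D$. When called at $x_i\in D$, it returns a number $\alpha_i$ and a vector $p_i$ with $\norm{p_i}\leq1$. The answers are otherwise arbitrary and may depend on earlier calls. We define the \emph{models} $q_i$, their envelope $q$, and its sup-convolution $M$ by
\begin{gather*}
q_i(y)=\alpha_i+p_i^T(y-x_i)+\norm{y-x_i}^2,\qquad q(y)=\min_i q_i(y),\\
M(z)=\max_{y\in D}\big(q(y)-2\norm{y-z}^2\big),\qquad z\in\R^n .
\end{gather*}
Both $q$ and $M$ are updated after every call.

Algorithm~\ref{alg:generic} has two modes. In the \emph{absolute} mode, all $\alpha_i$ are zero and the aim is to make $q$ small on $D$. In the \emph{relative} mode, the aim is to bring $q$ almost below every regular function that bounds the observed values.

\begin{algorithm}[htb]
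\caption{Generic Covering Loop}
\label{alg:generic}
\begin{description}
\item[Input:] A convex body $D$, a tolerance $\tau\in(0,1]$, an oracle, and a mode
\item[Output:] Finitely many models $q_i$
\end{description}
\begin{enumerate}
\item Let $\ell=\diam D+1$ and $\kappa=4(n+1)$. Let $Z$ be a cube of side $\ell$ that contains the $\frac12$-neighbourhood of $D$. Call the oracle at some point of $D$.
\item For $s=\ell,\ell/2,\ell/4,\dots$:
\begin{enumerate}
\item Let $Z_s$ be the set of vertices of the subdivision of $Z$ into cubes of side $s$. For $z\in Z_s$, set $\beta_z=0$ in the absolute mode, and $\beta_z=M(z)-\kappa s^2$ in the relative mode.
\item Say that $z\in Z_s$ is \emph{active} if $M(z)-\beta_z>s^2$, and define its \emph{cell} as
\[Y_z=\{y\in D\mid q(y)-2\norm{y-z}^2>\beta_z\}.\]
While there is an active point, choose one whose cell has the largest volume, and call the oracle at the centroid $x$ of that cell. With the returned value $\alpha$, replace $\beta_z$ by $\max\{\beta_z,\alpha-2\norm{x-z}^2\}$ for all $z\in Z_s$.
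\item If $(n+1)s^2\leq\tau$, return the models.
\end{enumerate}
\end{enumerate}
\end{algorithm}

The cells are convex, because $q(y)-2\norm{y-z}^2$ is concave in $y$. The cell of an active point is nonempty and relatively open in $D$, so it has positive volume.

\begin{Proposition}
\label{prop:generic}
There is a constant $C$, depending only on $D$, such that the following holds for every oracle.
\begin{enumerate}
\item[(a)] In the relative mode, Algorithm~\ref{alg:generic} stops after at most $C\tau^{-n/2}$ calls. Then $q\leq\Phi+\tau$ on $D$ for every $1$-regular function $\Phi$ on $D$ with $\Phi(x_i)\geq\alpha_i$ for all $i$.
\item[(b)] Assume that $\alpha_i=0$ and $\norm{p_i}=\rho\in(0,1]$ for all $i$. In the absolute mode, Algorithm~\ref{alg:generic} stops after at most $C\rho^{-1}\tau^{-(n-1)/2}$ calls. Then $q\leq\tau$ on $D$.
\end{enumerate}
\end{Proposition}

The key fact is that, for each $s$, only $O(v/s^{2n})$ calls are spent on cells of volume about $v$. Hence the largest cells determine the total. Their volume is $O(s^n)$ in case (a). In case (b) the cells are thin, and their volume is $O(s^{n+1}/\rho)$.

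\section{Algorithm with Tracking Control}
\label{sec:track}

We now build oracles from demonstrations. Sections~\ref{sec:dem} and~\ref{sec:switch} define demonstrators and control laws. Sections~\ref{sec:synth} and~\ref{sec:learn} give the algorithms, and Section~\ref{sec:prop} states their properties.

\subsection{The Demonstrator}
\label{sec:dem}

\begin{Definition}
Fix $T>0$ and bounded sets $X\subset\R^n$ and $U\subset\R^m$. A \emph{demonstration from $x$} is a continuous trajectory $(\tilde x,\tilde u)\colon[0,T]\to X\times U$ of~\eqref{system} with $\tilde x(0)=x$ and $\tilde x(T)\in G$. A \emph{segment} is its restriction to an interval $[0,t]$ with $0<t\leq T$. A \emph{demonstrator} returns some demonstration from $x$ whenever it is called at $x\in I$.
\end{Definition}

We will use either the first of the following assumptions, or the other two.

\begin{enumerate}
\item[(A)] There are $r\in(0,1]$ and $\varepsilon\in(0,r/4]$ such that for every demonstration returned, we are given a ball $\Ball(o,r)\subseteq G$ with $\norm{\tilde x(T)-o}\leq r-\varepsilon$.
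\item[(B)] There are $h,\mu>0$ such that for every demonstration returned, we are given a segment of length at most $h$ whose end point $x'$ satisfies $\Ball(x',\mu)\subseteq G$ or $\Ball(x',\mu)\subseteq I$. We call the segment \emph{final} in the first case and \emph{intermediate} otherwise.
\item[(C)] There are $\Lambda>0$, $\delta\in(0,1]$ and a $\Lambda$-regular function $\Phi$ on the convex hull of $I$ such that $\Phi(x')\leq\Phi(x)-\delta$ for every intermediate segment returned. Here $x$ and $x'$ are the initial and end points of the segment.
\end{enumerate}

If $G$ is a ball of radius $r$, as in the experiments of~\cite{FR}, then (A) just says that demonstrations end at distance at least $\varepsilon$ from its boundary. For an arbitrary goal set, $\Ball(\tilde x(T),r)\subseteq G$ implies (A) with $\varepsilon=r/4$. Assumption~(B) corresponds to Assumption~(II) of~\cite{FR}, and (C) to Assumption~(I). The function $\Phi$ is not known to the algorithms. Unlike in~\cite{FR}, demonstrations may also be requested from states in $I\cap G$.

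\subsection{Switching Control}
\label{sec:switch}

We follow a segment by a tracking controller
\[u(x,t)=\tilde u(t)-K(t)(x-\tilde x(t)),\]
where the gains $K(t)$ are continuous and bounded uniformly over all segments. This includes LQR tracking with fixed positive definite cost matrices (Appendix~\ref{app:lqr}). As in~\cite{FR}, the tracking input is not confined to $U$. We denote by $E(y)$ the state reached by tracking the segment from $y$ to its end, and by $J(y)$ the cost of doing so.

\begin{Lemma}
\label{lem:track}
For every $h\in(0,T]$ there are $a\geq1$ and $\sigma>0$ such that for every segment of length at most $h$, with initial point $x$, the maps $E$ and $J$ are defined and twice continuously differentiable on $\Ball(x,\sigma)$, and there
\[\norm{DE},\ \norm{(DE)^{-1}},\ \norm{D^2E},\ \norm{\nabla J},\ \norm{D^2J}\leq a .\]
\end{Lemma}

The proof derives $a$ and $\sigma$ from bounds on the gains and on the derivatives of $F$ and $P$. \emph{From now on, we assume that valid values of $a$ and $\sigma$ are known}, as well as the constants in (A) or (B). Under (A), we take $h=T$.

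\begin{Definition}
A \emph{switching control law} consists of finitely many segments and an assignment rule that selects one of them for each $y\in I$. It tracks the selected segment to its end, and repeats this until $G$ is reached. A continuous function $L\colon I\to\R$ is a \emph{reachability certificate with decrease $\delta'>0$} iff for every $y\in I$, the segment assigned to $y$ satisfies
\begin{itemize}
\item either $E(y)\in G$,
\item or $E(y)\in I$ and $L(E(y))\leq L(y)-\delta'$.
\end{itemize}
\end{Definition}

This adapts the definitions of~\cite{FR}, where the decrease is measured relative to the target demonstration. Since $L$ is bounded, a certificate proves that $G$ is reached after at most $(\max L-\min L)/\delta'$ switches.

\subsection{Controller Synthesis Algorithm}
\label{sec:synth}

Under Assumption (A), a first-order estimate shows that a demonstration from $x$ serves a ball around $x$ with radius of order $\varepsilon$. In fact it serves a ball with radius of order $r$, but $x$ may lie close to the boundary of that ball. Algorithm~\ref{alg:reach} locates these balls and covers $I$ with them.

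\begin{algorithm}[htb]
\caption{Controller Synthesis under Assumption (A)}
\label{alg:reach}
\begin{enumerate}
\item Let $c_0=\min\{\sigma/2,1/(3a^3)\}$, $\rho=c_0r$ and $\tau=c_0^2r\varepsilon$.
\item On each piece, run Algorithm~\ref{alg:generic} in the absolute mode, with the following oracle at $x$:
\begin{enumerate}
\item Request a demonstration from $x$ with its ball $\Ball(o,r)$. Let $\nu$ be the unit vector in the direction $\tilde x(T)-o$, or any unit vector if $\tilde x(T)=o$.
\item Compute $g=DE(x)^T\nu$, and return $\alpha=0$ and $p=\rho g/\norm{g}$.
\end{enumerate}
\item For $y\in I$, take a piece that contains $y$, and assign to $y$ a demonstration of that piece with minimal $q_i(y)$.
\end{enumerate}
\end{algorithm}

\subsection{Learning a Reachability Certificate}
\label{sec:learn}

Under Assumption (B), we first subdivide the pieces until their diameters are at most $\min\{\sigma,\mu/a\}$. By Lemma~\ref{lem:track}, a segment that starts in a piece $D$ then satisfies $E(D)\subseteq G$ if it is final, and $E(D)\subseteq I$ if it is intermediate.

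Suppose that each segment starting in $D$ determines a \emph{test function} $\omega$, whose first and second derivatives are bounded on $D$ by a common constant $b\geq1$. To \emph{cover $D$ with accuracy $\eta\in(0,1]$} means to run Algorithm~\ref{alg:generic} in the relative mode with $\tau=\eta/b$. The oracle requests a segment from $x$ and returns $\omega(x)/b$ and $\nabla\omega(x)/b$. This uses at most $C(b/\eta)^{n/2}$ demonstrations. By Taylor's theorem and Proposition~\ref{prop:generic}(a),
\begin{equation}
\label{cover}
\omega_i\leq b\,q_i\quad\text{and}\quad b\,q\leq\Psi+\eta\quad\text{on }D
\end{equation}
for every $b$-regular $\Psi$ with $\Psi(x_i)\geq\omega_i(x_i)$ for all $i$.

Algorithm~\ref{alg:switch} uses this step for value iteration. Repeated composition with the maps $E$ would let the curvature grow exponentially, so we reset it in every round. For a bounded function $f$ on $I$, call a paraboloid
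\[\psi(y)=\Lambda\norm{y}^2+p^Ty+\psi_0\]
\emph{admissible for $f$} if $\psi\geq f$ on $I$ and $\norm{p}\leq\Lambda(1+2\max_{y\in I}\norm{y})$. Let $\mathcal{R}f$ be the pointwise minimum of all admissible paraboloids. The minimum is attained, because the least admissible $\psi_0$ is continuous in $p$. The first two derivatives of admissible paraboloids are bounded on $I$ independently of $f$. Hence $\mathcal{R}f$ is continuous, and a single constant $b\geq\max\{\Lambda,1\}$, depending only on $I$, $a$ and $\Lambda$, serves in all rounds.

\begin{algorithm}[htb]
\caption{Controller and Certificate Synthesis without Candidates}
\label{alg:switch}
\begin{enumerate}
\item Given $\Lambda$ and $\delta$, let $\Omega=\Lambda\diam I+1$ and $L_0\equiv\Omega$.
\item For $k=1,\dots,\lceil4\Omega/\delta\rceil$:
\begin{enumerate}
\item Cover every piece with accuracy $\delta/4$. For a final segment, use $\omega\equiv0$. For an intermediate segment from $x$, use $\omega=\psi\circ E+\delta/2$. Here $\psi\equiv\Omega$ if $k=1$. Otherwise $\psi$ is admissible for $f_{k-1}$ and equals $L_{k-1}$ at $E(x)$.
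\item Let $f_k(y)$ be the least value $b\,q_i(y)$ among the models of this round on pieces that contain $y$. Let $L_k=\mathcal{R}f_k$.
\end{enumerate}
\item Let $L=\min_{k\geq0}L_k$. If $\max_IL\geq\Omega$, report failure. Otherwise return $L$ and the following rule: for $y\in I$, choose $k$ with $L_k(y)=L(y)$, and assign to $y$ a segment whose model attains $f_k(y)$.
\end{enumerate}
\end{algorithm}

The implementation in~\cite{FR} uses linearly parametrized candidates. Such a family allows a further saving. Let $L_\pi=\sum_{j=1}^d\pi_j\varphi_j$, where the $\varphi_j$ are twice continuously differentiable on $\R^n$ and $\pi$ ranges over a convex body $\Pi\subset\R^d$. In this case we use Algorithm~\ref{alg:template}. Again, one constant $b$ bounds the derivatives of all test functions.

\begin{algorithm}[htb]
\caption{Controller and Certificate Synthesis with Candidates}
\label{alg:template}
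\begin{enumerate}
\item Let $\Pi'=\Pi$.
\item Let $\pi$ be the centroid of $\Pi'$. Cover every piece with accuracy $\delta/4$, using $\omega\equiv-3\delta/4$ for final segments and $\omega=L_\pi\circ E-L_\pi$ for intermediate ones. As soon as a segment from some $x$ has $\omega(x)>-3\delta/4$, intersect $\Pi'$ with
\[\{\pi'\mid L_{\pi'}(E(x))-L_{\pi'}(x)\leq-3\delta/4\},\]
discard all models, and restart this step.
\item Return $L_\pi$ and the assignment rule of step 3 of Algorithm~\ref{alg:reach}.
\end{enumerate}
\end{algorithm}

\subsection{Algorithm Properties}
\label{sec:prop}

We can now state the main results. The first one needs no assumption about certificates.

\begin{Proposition}
\label{prop:reach}
Let Assumption (A) hold. Then Algorithm~\ref{alg:reach} stops after at most
\[C\,r^{-(n+1)/2}\,\varepsilon^{-(n-1)/2}\]
calls of the demonstrator, where $C$ depends only on the pieces of $I$, $a$ and $\sigma$. The resulting control law steers every state of $I$ into $G$ by time $T$.
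\end{Proposition}

This control law follows a single demonstration to its end, and the inequality $q\leq\tau$ on each piece proves its correctness. However, the constant $a$ may grow exponentially with $T$. Switching avoids this, because in the next result $a$ and $\sigma$ refer only to segments of length at most $h$.

\begin{Proposition}
\label{prop:switch}
Let Assumption (B) hold.
\begin{enumerate}
\item[(a)] If (C) holds, then Algorithm~\ref{alg:switch} makes at most $C\delta^{-n/2-1}$ calls of the demonstrator. It returns a switching control law and a reachability certificate with decrease $\delta/2$.
\item[(b)] If (C) holds with $\Phi=L_{\pi^*}$ for an unknown $\pi^*\in\Pi$, then Algorithm~\ref{alg:template} achieves the same with at most $C\delta^{-n/2}\log(2/\delta)$ calls.
\item[(c)] Assume only that some continuous function on $I$ decreases by at least a fixed positive amount along all intermediate segments returned. Run Algorithm~\ref{alg:switch} with $\Lambda=1/\delta=1,2,4,\dots$ until it does not report failure. This procedure stops, and returns a switching control law with a reachability certificate.
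\end{enumerate}
Here $C$ depends only on the pieces of $I$, $a$, $\sigma$, $\mu$, and on $\Lambda$ in (a) or the family of candidates in (b).
\end{Proposition}

Part (c) is the direct counterpart of~\cite[Proposition~2]{FR}. It needs no family of candidates, and the algorithm recognizes when it is finished. Part (a) has an exponent below $n$ for $n\geq3$, and part (b) for all $n\geq2$.

The same loop also gives a performance guarantee. Call the demonstrator \emph{$\zeta$-optimal}, for $\zeta\geq0$, if the cost of each of its demonstrations exceeds by at most $\zeta$ the cost of any trajectory of length $T$ that has the same initial state and ends in $G$. It is enough to compare with trajectories obtained by tracking demonstrations.

\begin{Corollary}
\label{cor:cost}
Let Assumption (A) hold, and let $b\geq a$ and $\eta\in(0,1]$. With at most $C\eta^{-n/2}$ calls of the demonstrator, one obtains a control law that steers $I$ into $G$ and has the following properties at every $y\in I$.
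\begin{enumerate}
\item[(a)] Its cost is at most $\Psi(y)+\eta$, for every $b$-regular function $\Psi$ on the convex hull of $I$ that bounds the cost of each requested demonstration at its initial state.
\item[(b)] If the demonstrator is $\zeta$-optimal, its cost exceeds that of the demonstrator by at most $\zeta+\eta$.
\end{enumerate}
Here $C$ depends only on the pieces of $I$, $a$, $\sigma$, $b$ and $\varepsilon$. The algorithm knows neither $\Psi$ nor $\zeta$.
\end{Corollary}

In comparison with~\cite[Corollary~1]{FR}, this holds uniformly after finitely many calls, and the demonstrator need not be continuous or consistent. On the other hand, it bounds only the total cost, and only from above.

\section{Implementation}
\label{sec:impl}

Our bounds count calls of the demonstrator. We assume that all other operations are exact, and we report no experiments. These operations are the following.

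\begin{description}
\item[Models] Each model needs one gradient. It is obtained by integrating a linear adjoint equation backwards along the segment, next to the Riccati equation.
\item[Cells] Computing $M(z)$ is a convex optimization problem, and $Y_z$ is the intersection of $D$ with finitely many balls. The finest grid has $O(\tau^{-n/2})$ points.
\item[Assignment rule] In Algorithm~\ref{alg:reach}, we have $q_i(y)=\norm{y-(x_i-p_i/2)}^2-\rho^2/4$. So the rule is a nearest neighbour search among the shifted points $x_i-p_i/2$.
\item[Certificate] Evaluating $\mathcal{R}f_k$ at a point is a convex minimization over the $n$ components of $p$. The final test in Algorithm~\ref{alg:switch} is a global maximization of $L$, which can be skipped if (C) is known to hold.
\end{description}

\section{Examples}
\label{sec:examples}

We first show that the loop of~\cite{FR} can be much less economical than Algorithm~\ref{alg:reach}. Let $\dot x=u$, $T=1$ and $I=[0,1]^n$, and let $G$ be the closed unit neighbourhood of $[-1,2]^{n-1}\times\{-2\}$. The demonstrator lowers the last coordinate at constant speed to $-1-\varepsilon$, so (A) holds with $r=1$.

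Run~\cite[Algorithm~2]{FR} with identity cost matrices and the single time instant $T$. The Riccati solution is the identity. Hence the nearest demonstration is assigned, and the tracking error decays as $\mathrm{e}^{-t}$. From a state $3\varepsilon$ above the start of its demonstration, the system ends at height $-1+(3/\mathrm{e}-1)\varepsilon\in(-1,0)$. It never enters $G$ and ends outside $I\cup G$, so this state is a counterexample. Now take a grid in $I$ with vertical spacing $3\varepsilon$ and horizontal spacing $4\varepsilon$. Start with demonstrations from the bottom layer, and let the sample sequence list the remaining points layer by layer. Each sample is assigned to the point directly below it. Thus of the order of $\varepsilon^{-n}$ demonstrations are added.

The next result holds for any choice of the demonstrations and any assignment rule. It also allows switching at arbitrary times, apart from a waiting time before the first switch. The certified control laws of~\cite{FR} have such a waiting time, given by their first time instant $\theta_1$.

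\begin{Proposition}
\label{prop:lower}
Fix $n\geq2$ and $\theta_1>0$. Consider control laws that use LQR tracking with identity cost matrices and do not switch before time $\theta_1$. There are $c>0$ and families of problems, indexed by sufficiently small $\varepsilon$, $\eta$ and $\delta$ respectively, with the following properties. Within each family, $I$, $a$ and $\sigma$ are fixed.
\begin{enumerate}
\item[(a)] Assumption (A) holds with $r=1$, and every such control law that steers $I$ into $G$ uses at least $c\,\varepsilon^{-(n-1)/2}$ demonstrations. For $n\geq3$, this holds even if tracking may begin at any point of a demonstration.
\item[(b)] Assumption (A) holds with $r=1$ and $\varepsilon=1/4$, and the demonstrator is $0$-optimal. Every such control law whose cost is within $\eta$ of that of the demonstrator on $I$ uses at least $c\,\eta^{-n/2}$ demonstrations.
\item[(c)] Assumptions (B) and (C) hold with $h=1$, a fixed $\mu$ and a fixed linear function $\Phi$. Every such control law that steers $I$ into $G$ using segments of length at most $1$ stores at least $c\,\delta^{-n/2}$ segments.
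\end{enumerate}
\end{Proposition}

Hence Proposition~\ref{prop:reach} is optimal in $\varepsilon$ for fixed $r$, and Corollary~\ref{cor:cost} is optimal in $\eta$. Proposition~\ref{prop:switch}(b) is optimal up to the logarithm among methods that take one short segment from each demonstration.

\section{Conclusion}
\label{sec:conclusion}

We have strengthened the guarantee of~\cite{FR} from eventual correctness to termination with explicit bounds, for systems with known derivative bounds. When demonstrations end at depth at least $\varepsilon$ in balls of a fixed radius inside the goal set, the worst-case number of demonstrations needed for LQR tracking with a fixed minimal time between switches is of order $\varepsilon^{-(n-1)/2}$. Certificates can be learned without a family of candidates. For that problem we have not determined the optimal exponent: our bounds are $\delta^{-n/2}$ from below and $\delta^{-n/2-1}$ from above.

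\begin{thebibliography}{99}
\bibitem{AAFM} R.~Arya, S.~Arya, G.~D. da~Fonseca, and D.~M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.
\bibitem{AS} C.~G. Atkeson and B.~J. Stephens. Random sampling of states in dynamic programming. \emph{IEEE Trans. Systems, Man, and Cybernetics B}, 38, 2008.
\bibitem{BF} T.~Bonnesen and W.~Fenchel. \emph{Theorie der konvexen K\"orper}. Springer, 1934.
\bibitem{CS} P.~Cannarsa and C.~Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{Dud} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approximation Theory}, 10, 1974.
\bibitem{FR} J.~Fejlek and S.~Ratschan. Computation of feedback control laws based on switched tracking of demonstrations. arXiv:2011.12639.
\bibitem{FR2} J.~Fejlek and S.~Ratschan. LQR-trees with sampling based exploration of the state space. arXiv:2303.00553.
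\bibitem{GMQ} S.~Gaubert, W.~McEneaney, and Z.~Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In \emph{IEEE Conference on Decision and Control}, 2011.
\bibitem{Gru} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10, 1960.
\bibitem{Gut} C.~E. Guti\'errez. \emph{The Monge--Amp\`ere Equation}. Birkh\"auser, 2001.
\bibitem{John} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}. Interscience, 1948.
\bibitem{Kam} G.~K. Kamenev. A class of adaptive algorithms for approximating convex bodies by polyhedra. \emph{Comput. Math. Math. Phys.}, 32, 1992.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.
\bibitem{Lev} A.~Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Doklady}, 6, 1965.
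\bibitem{LBP} T.~Lew, R.~Bonalli, and M.~Pavone. Convex hulls of reachable sets. arXiv:2303.17674.
\bibitem{New} D.~J. Newman. Location of the maximum on unimodal surfaces. \emph{J. ACM}, 12, 1965.
\bibitem{OLM} Z.~Ouyang, J.~Liu, and E.~Mallada. Symplectic inductive bias for data-driven target reachability in Hamiltonian systems. arXiv:2604.17213.
\bibitem{PCM} S.~Pan, A.~Castellano, and E.~Mallada. Data-driven MPC with adaptively sampled non-expert demonstrations: performance guarantees and sample complexity. arXiv:2609.22828.
\bibitem{Pir} F.~M. Pirani. DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319.
\bibitem{RS} H.~Ravanbakhsh and S.~Sankaranarayanan. Learning control Lyapunov functions from counterexamples and demonstrations. \emph{Autonomous Robots}, 43, 2019.
\bibitem{Reist} P.~Reist, P.~Preiswerk, and R.~Tedrake. Feedback-motion-planning with simulation-based LQR-trees. \emph{Int. J. Robotics Research}, 35, 2016.
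\bibitem{Rote} G.~Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing}, 48, 1992.
\bibitem{SM} R.~Siegelmann and E.~Mallada. Data-driven practical stabilization of nonlinear systems via chain policies: sample complexity and incremental learning. Preprint, 2025.
\bibitem{Ted} R.~Tedrake, I.~R. Manchester, M.~Tobenkin, and J.~W. Roberts. LQR-trees: feedback motion planning via sums-of-squares verification. \emph{Int. J. Robotics Research}, 29, 2010.
\end{thebibliography}

\appendix

\section{LQR Tracking and Proof of Lemma~\ref{lem:track}}
\label{app:lqr}

Let $A(t)$ and $B(t)$ be the derivatives of $F$ with respect to $x$ and $u$ along a segment. For positive definite matrices $Q$, $R$ and $Q_0$, the LQR gain is $K=R^{-1}B^TS$, where
\[-\dot S=Q+SA+A^TS-SBR^{-1}B^TS\]
and $S=Q_0$ at the end of the segment. The quadratic form of $S(t)$ is the optimal cost of the linearized problem, so it lies between zero and the cost of the zero input. Since $A$ and $B$ are uniformly bounded, so are $S$ and $K$ on segments of length at most $h$. This observation is also used in~\cite{FR}.

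\begin{proof}[Proof of Lemma~\ref{lem:track}]
Let $f(y,t)=F(y,\tilde u(t)-K(t)(y-\tilde x(t)))$. On the tube $\norm{y-\tilde x(t)}\leq1$, the arguments of $F$ lie in a fixed bounded set. So the first two derivatives of $f$ in $y$ are bounded there by a constant $\lambda$ that does not depend on the segment. By Gr\"onwall's inequality, solutions that start within $\sigma=\mathrm{e}^{-\lambda h}/2$ of $x$ stay in the interior of the tube.

The first variational equation and its adjoint bound the derivative of the flow and its inverse by $\mathrm{e}^{\lambda h}$. The second variational equation bounds the second derivative by $\lambda h\,\mathrm{e}^{3\lambda h}$. These bounds hold at all times of the segment. Differentiating the cost under the integral sign gives the bounds for $J$.
\end{proof}

\section{Proof of Proposition~\ref{prop:generic}}

We use two classical facts about a convex body $Y\subset\R^n$. We apply them to the closures of cells.
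\begin{enumerate}
\item[(F1)] There are a point $o$ and an ellipsoid $\mathcal{E}$ centred at the origin such that $o+\mathcal{E}\subseteq Y\subseteq o+n\mathcal{E}$~\cite{John}.
\item[(F2)] The distance from the centroid of $Y$ to a supporting hyperplane is at least $1/(n+1)$ times the width of $Y$ in the normal direction~\cite{BF}.
\end{enumerate}

\begin{proof}
We call the iteration of step 2 for a given $s$ a \emph{level}. Within a level, $q$ and $M$ do not increase and the $\beta_z$ do not decrease. Hence cells only shrink, and inactive points stay inactive. After a call at $x$ we have $q(x)\leq\alpha$, so $x$ lies in no cell for the rest of the level. In the absolute mode, all $\beta_z$ remain zero.

Below, $c$ and $C$ denote positive constants that depend only on $D$. We prove correctness in part 1, the key estimate in parts 2 and 3, and the bounds on the number of calls in part 4.

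\medskip\noindent\textbf{1.} In case (a), fix a function $\Phi$ as in the statement and let
\[M_\Phi(z)=\max_{y\in D}\big(\Phi(y)-2\norm{y-z}^2\big).\]
In case (b), let $M_\Phi\equiv0$. In both cases $M_\Phi(z)-2\norm{z}^2$ is concave. In case (a), this is because it is the maximum over $y\in D$ of the jointly concave function $\Phi(y)-\norm{y}^2-\norm{y-2z}^2$. Further, $M(z)+2\norm{z}^2$ is a maximum of affine functions of $z$. Thus
\begin{equation}
\label{semiconvex}
M(z)-M_\Phi(z)+4\norm{z}^2\quad\text{is convex.}
\end{equation}

We claim that $M-M_\Phi\leq\kappa s^2$ on $Z$ at the start of each level, and that $M-M_\Phi\leq(n+1)s^2$ on $Z$ at its end. For the first level, note that $q_1-\Phi$ in case (a), and $q_1$ in case (b), are at most $2\diam D+(\diam D)^2\leq\ell^2$ on $D$.

Assume the bound at the start of a level. Then $\beta_z\leq M_\Phi(z)$ holds initially, and the updates preserve it, since $\alpha_i\leq\Phi(x_i)$ in case (a). At the end of the level no point is active, so $M-M_\Phi\leq s^2$ on $Z_s$. Write any $z\in Z$ as a convex combination $\sum_k\lambda_kz_k$ of the vertices of its grid cube, with the weights of multilinear interpolation. Then $\sum_k\lambda_k\norm{z_k-z}^2\leq ns^2/4$, and \eqref{semiconvex} gives
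\[M(z)-M_\Phi(z)\leq s^2+4\sum_k\lambda_k\norm{z_k-z}^2\leq(n+1)s^2=\kappa(s/2)^2 .\]
This proves the claim. In particular, $M\leq M_\Phi+\tau$ on $Z$ when the algorithm stops.

In case (b), it follows that $q(y)\leq M(y)\leq\tau$ for $y\in D$. In case (a), let $y_0$ be an interior point of $D$. By regularity, there is a vector $p$ with $\norm{p}\leq1$ and
\[\Phi(y)\leq\Phi(y_0)+p^T(y-y_0)+\norm{y-y_0}^2\quad\text{for all }y\in D.\]
For $z=y_0-p/4\in Z$, this can be rewritten as
\[\Phi(y)-2\norm{y-z}^2\leq\Phi(y_0)-2\norm{y_0-z}^2-\norm{y-y_0}^2 .\]
Hence $M_\Phi(z)=\Phi(y_0)-2\norm{y_0-z}^2$, and
\[q(y_0)\leq M(z)+2\norm{y_0-z}^2\leq\Phi(y_0)+\tau .\]
By continuity, this extends to all of $D$.

We also record that $M(z)-\beta_z\leq\kappa s^2$ throughout each level. In the absolute mode, this follows from the claim. In the relative mode, it holds by construction.

\medskip\noindent\textbf{2.} Fix a level, let $t=s^2$, and let $v>0$. We will show the following.
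\begin{equation}
\label{key}
\text{At most $Cv/t^n$ calls of the level use a cell with volume in $(v/2,v]$.}
\end{equation}
Freeze $q$, $M$, the $\beta_z$ and the cells $Y_z$ just before the first such call. Since the largest cell is chosen, all cells of active points have volume at most $v$ at this moment. For $w\in\R^n$, the function
\[g_w(y)=M(w)-q(y)+2\norm{y-w}^2\]
is convex on $D$ and has minimum $0$. Let $y_w$ be a minimizer. For an active point $z$, we have $Y_z=\{y\in D\mid g_z(y)<t_z\}$, where $t_z=M(z)-\beta_z\in(t,\kappa t]$. Define
\[N_z=\{w\in\R^n\mid |(w-z)^T(y-y')|\leq t/8\text{ for all }y,y'\in Y_z\}.\]
We establish three properties of these sets.

First, let $\mathcal{E}$ be the ellipsoid that (F1) gives for $Y_z$, and let $\mathcal{E}^\circ$ be its polar. All differences $y-y'$ lie in $2n\mathcal{E}$, so $N_z\supseteq z+\frac{t}{16n}\mathcal{E}^\circ$. The product $\vol\mathcal{E}\cdot\vol\mathcal{E}^\circ$ depends only on $n$, and $\vol\mathcal{E}\leq v$. Hence
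\begin{equation}
\label{polar}
\vol N_z\geq c\,t^n/v .
\end{equation}

Second, let $w\in N_z$ and $y\in D$. For $\lambda=t/(t+g_z(y))$, convexity gives $g_z(y_z+\lambda(y-y_z))\leq\lambda g_z(y)<t$. So this point lies in $Y_z$, as does $y_z$, and therefore
\begin{equation}
\label{tilt}
4\,|(w-z)^T(y-y_z)|\leq\tfrac12\big(t+g_z(y)\big).
\end{equation}
The right-hand side is at most $C$, because $t\leq\ell^2$ and $g_z$ is $C$-Lipschitz on $D$ with minimum $0$. As $D$ contains a ball, it follows that $\norm{w-z}\leq C$. Thus all the sets $N_z$ lie in one ball that depends only on $D$.

Third, for $w\in N_z$ consider the identity
\[g_w(y)=g_z(y)-4(w-z)^T(y-y_z)+g_w(y_z).\]
Evaluating it at $y=y_w$ and using~\eqref{tilt}, we get $0\leq g_w(y_z)\leq t/2$. Using~\eqref{tilt} again,
\[\tfrac12(g_z-t)\leq g_w\leq\tfrac32g_z+t\quad\text{on }D.\]
Let $H_w=\{y\in D\mid g_w(y)\leq2\kappa t\}$. The upper bound gives $Y_z\subseteq H_w$. The lower bound gives $g_z\leq5\kappa t$ on $H_w$. By convexity, $y_z+(y-y_z)/(5\kappa)\in Y_z$ for every $y\in H_w$. Consequently,
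\begin{equation}
\label{engulf}
Y_z\subseteq H_w\quad\text{and}\quad\vol H_w\leq(5\kappa)^nv\qquad\text{whenever }w\in N_z .
\end{equation}

\medskip\noindent\textbf{3.} Consider the first $N$ calls counted in~\eqref{key}. For the $j$-th of them, let $z_j$ be the chosen grid point, $Y^j$ its cell at the time of the call, and $x^j$ the centroid of $Y^j$. Then $z_j$ is active in the frozen state, $Y^j\subseteq Y_{z_j}$ and $\vol Y^j>v/2$. Moreover, $x^i\notin Y^j$ for $i<j$.

Fix $w$ and consider the indices $j$ with $w\in N_{z_j}$. By~\eqref{engulf}, the corresponding sets $Y^j$ all lie in the convex body $H_w$, and each fills at least the fraction $1/(2(5\kappa)^n)$ of its volume. By (F1), we may choose affine coordinates in which $\Ball(0,1)\subseteq H_w\subseteq\Ball(0,n)$. In these coordinates, each $Y^j$ has volume at least $c$ and diameter at most $2n$. So its width is bounded from below in every direction. By (F2), it contains a ball around $x^j$ whose radius is a positive constant. Since $x^i\notin Y^j$ for $i<j$, the points $x^j\in\Ball(0,n)$ are separated by this constant. Hence there are at most $C$ such indices.

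So every $w$ belongs to $N_{z_j}$ for at most $C$ indices $j$, and all these sets lie in a fixed ball. With~\eqref{polar}, we get
\[N\,c\,t^n/v\leq\sum_{j=1}^N\vol N_{z_j}\leq C,\]
which proves~\eqref{key}.

\medskip\noindent\textbf{4.} Suppose that all cells have volume at most $v_0$ at the start of a level. Every chosen cell has positive volume. Summing~\eqref{key} over $v=v_0,v_0/2,v_0/4,\dots$, we see that the level ends after at most $Cv_0/s^{2n}$ calls.

The function $g_z(y)-\norm{y}^2$ is convex and $y_z$ minimizes $g_z$ on $D$. Hence $g_z(y)\geq\norm{y-y_z}^2$, and so $Y_z\subseteq\Ball(y_z,\sqrt{\kappa}\,s)$. We can therefore take $v_0=Cs^n$, and the level makes at most $Cs^{-n}$ calls.

In case (b) we can do better. Here $q_i(y)=\norm{y-o_i}^2-\rho^2/4$ with $o_i=x_i-p_i/2$. Since $q>0$ on $Y_z$, the cell is disjoint from all balls $\Ball(o_i,\rho/2)$. If it contains an open ball with centre $y$ and radius $r'$, then $\norm{y-o_i}\geq r'+\rho/2$ for all $i$, and so $q(y)\geq\rho r'$. But $q(y)\leq M(y)\leq\kappa s^2$ by part 1. Thus $r'\leq\kappa s^2/\rho$. The ellipsoid in (F1) therefore has one semi-axis of length at most $\kappa s^2/\rho$, and the others have length at most $\sqrt{\kappa}\,s$. So we can take $v_0=Cs^{n+1}/\rho$, and the level makes at most $C\rho^{-1}s^{-(n-1)}$ calls.

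The last level has $s\geq c\sqrt{\tau}$. Since $n\geq2$, both bounds form geometric series over the levels. Their sums give the stated numbers of calls.
\end{proof}

\section{Proof of Proposition~\ref{prop:reach}}

\begin{proof}
By Lemma~\ref{lem:track}, $1/a\leq\norm{g}\leq a$, so the oracle is well defined. By Proposition~\ref{prop:generic}(b), each piece needs at most
\[C\rho^{-1}\tau^{-(n-1)/2}=Cc_0^{-n}r^{-(n+1)/2}\varepsilon^{-(n-1)/2}\]
calls. Afterwards, every $y\in I$ is assigned a demonstration, from some state $x$, such that $\Delta=y-x$ satisfies
\begin{equation}
\label{inball}
p^T\Delta+\norm{\Delta}^2\leq\tau .
\end{equation}
It remains to show that this implies $E(y)\in G$.

Since $\norm{p}=\rho$ and $\tau\leq\rho^2$, inequality~\eqref{inball} gives $\norm{\Delta}\leq2\rho\leq\sigma$. So Lemma~\ref{lem:track} applies. Let $\xi=E(y)-E(x)$. Then $\norm{\xi}\leq a\norm{\Delta}$ and $\nu^T\xi\leq g^T\Delta+a\norm{\Delta}^2$. By the choice of $c_0$, we have $\norm{g}/\rho\geq3a^2/r$. Therefore
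\[\nu^T\xi+\frac2r\norm{\xi}^2\leq g^T\Delta+\frac{3a^2}{r}\norm{\Delta}^2\leq\frac{\norm{g}}{\rho}\big(p^T\Delta+\norm{\Delta}^2\big)\leq\frac{a\tau}{\rho}\leq\varepsilon .\]

Let $o'=E(x)-(r/2-\varepsilon)\nu$. We have $E(x)=o+\lambda\nu$ with $0\leq\lambda\leq r-\varepsilon$. Hence $\norm{o'-o}\leq r/2$, and $\Ball(o',r/2)\subseteq G$. Finally, since $r-2\varepsilon\geq r/2$,
\begin{align*}
\norm{E(y)-o'}^2&=\norm{\xi}^2+(r-2\varepsilon)\,\nu^T\xi+(r/2-\varepsilon)^2\\
&\leq(r-2\varepsilon)\Big(\nu^T\xi+\frac2r\norm{\xi}^2\Big)+(r/2-\varepsilon)^2\leq\frac{r^2}{4}-\varepsilon^2 .
\end{align*}
So $E(y)\in G$.
\end{proof}

\section{Proof of Proposition~\ref{prop:switch}}

\begin{proof}
Part 1 shows that the output of Algorithm~\ref{alg:switch} is always correct. Parts 2, 3 and 4 prove (a), (b) and (c).

\medskip\noindent\textbf{1.} Whether or not (C) holds, Algorithm~\ref{alg:switch} performs $\lceil4\Omega/\delta\rceil$ rounds. Each round makes at most $C\delta^{-n/2}$ calls, because $b$ does not depend on the round. Suppose that no failure is reported, and let $y\in I$. Since $L(y)<\Omega$, the index $k$ chosen for $y$ is at least $1$. If the assigned segment is final, then $E(y)\in G$. Otherwise $E(y)\in I$, and the function $\psi$ used for this segment satisfies $\psi\geq L_{k-1}$. With the first inequality in~\eqref{cover} and $f_k\leq L_k$, we get
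\[L(E(y))\leq\psi(E(y))=\omega(y)-\frac\delta2\leq f_k(y)-\frac\delta2\leq L(y)-\frac\delta2 .\]
As $L$ is continuous, it is a reachability certificate with decrease $\delta/2$.

\medskip\noindent\textbf{2.} Now let (C) hold. We have to exclude failure. After adding a constant to $\Phi$, we have $0\leq\Phi\leq\Omega-1$ on $I$. We first show that for every constant $\gamma$,
\begin{equation}
\label{reset}
f\leq\Phi+\gamma\text{ on }I\quad\Longrightarrow\quad\mathcal{R}f\leq\Phi+\gamma\text{ on }I .
\end{equation}
Let $y_0$ be an interior point of $I$. By regularity, there is $p_0$ with $\norm{p_0}\leq\Lambda$ such that
\[\psi(y)=\Phi(y_0)+\gamma+p_0^T(y-y_0)+\Lambda\norm{y-y_0}^2\]
lies above $\Phi+\gamma$ on $I$. Its linear coefficient is $p_0-2\Lambda y_0$, so $\psi$ is admissible for $f$. Hence $\mathcal{R}f(y_0)\leq\Phi(y_0)+\gamma$. Interior points are dense in $I$, so \eqref{reset} follows by continuity.

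Next, we prove by induction that
\[L_k\leq\Phi+\gamma_k\text{ on }I,\qquad\text{where }\gamma_k=\max\{\Omega-k\delta/4,\ \delta/4\}.\]
This holds for $k=0$. Consider a segment from $x$ requested in round $k$. If it is final, then $\omega(x)=0\leq\Phi(x)$. If it is intermediate, then by the induction hypothesis and (C),
\[\omega(x)=L_{k-1}(E(x))+\delta/2\leq\Phi(x)+\gamma_{k-1}-\delta/2 .\]
So~\eqref{cover} applies on every piece to the $b$-regular function $\Psi=\Phi+\max\{\gamma_{k-1}-\delta/2,0\}$. It gives $f_k\leq\Psi+\delta/4=\Phi+\gamma_k$, and~\eqref{reset} completes the induction.

In the last round $\gamma_k=\delta/4$. Hence $L\leq\Phi+\delta/4<\Omega$ on $I$, which proves (a).

\medskip\noindent\textbf{3.} Each attempt at step 2 of Algorithm~\ref{alg:template} makes at most $C\delta^{-n/2}$ calls. If the attempt ends without a restart, then~\eqref{cover} applies with $\Psi\equiv-3\delta/4$. So the segment assigned to any $y\in I$ has $\omega(y)\leq-\delta/2$. This says that $L_\pi$ is a reachability certificate with decrease $\delta/2$.

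It remains to count the restarts. Choose $c\in(0,1]$, depending only on $I$ and the candidates, such that $|L_{\pi'}-L_{\pi^*}|\leq\delta/8$ on $I$ for all $\pi'\in\pi^*+c\delta(\Pi-\pi^*)$. By (C), none of these parameters is ever removed from $\Pi'$. Hence $\vol\Pi'\geq(c\delta)^d\vol\Pi$ throughout.

Gr\"unbaum's theorem~\cite{Gru} states that a half-space containing the centroid of a convex body contains at least the fraction $1/\mathrm{e}$ of its volume. Each restart removes a half-space that contains the centroid $\pi$. So it multiplies $\vol\Pi'$ by at most $1-1/\mathrm{e}$. Thus there are at most $C\log(2/\delta)$ restarts, which proves (b).

\medskip\noindent\textbf{4.} Let a continuous function decrease by at least $\delta_0>0$ along all intermediate segments. By the Weierstrass theorem, some polynomial is within $\delta_0/4$ of it on $I$. This polynomial decreases by at least $\delta_0/2$, and it is $\Lambda$-regular on the convex hull of $I$ for all large $\Lambda$. Hence (C) holds for all sufficiently large $\Lambda=1/\delta$, and by part 2 some run reports no failure. By part 1, every run is finite, and the first run without failure returns a valid certificate.
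\end{proof}

\section{Proof of Corollary~\ref{cor:cost}}

\begin{proof}
Subdivide the pieces until their diameters are at most $\min\{\sigma,\varepsilon/a\}$. Since $\Ball(\tilde x(T),\varepsilon)\subseteq G$, every demonstration that starts in a piece $D$ satisfies $E(D)\subseteq G$. Cover each piece with accuracy $\eta$ and test functions $\omega=J$, and assign demonstrations as in Algorithm~\ref{alg:reach}. This takes at most $C\eta^{-n/2}$ calls, and (a) follows from~\eqref{cover}.

For (b), fix a piece $D$ and let $\Psi=\zeta+\inf J$ on $D$. The infimum runs over all demonstrations that the demonstrator can return from states in $D$. If a demonstration from $y\in D$ has cost $J_0$, then $J_0\leq\Psi(y)\leq J_0+\zeta$. The first inequality is $\zeta$-optimality. The second holds because this demonstration takes part in the infimum. Each $J$ is $b$-regular on $D$, and hence so is $\Psi$. By~\eqref{cover}, the cost of the control law from $y$ is at most $\Psi(y)+\eta\leq J_0+\zeta+\eta$.
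\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
We construct the three families in turn.

\medskip\noindent\textbf{1.} For (a), take the state $(y,w)\in\R^{n-1}\times\R$, the inputs $u,v\in\R^{n-1}$, and the system
\[\dot y=v,\qquad\dot w=\norm{y-u}^2 .\]
Let $T=2$ and $I=[0,1]^{n-1}\times[-1,0]$. Let $G$ be the closed unit neighbourhood of
\[[3,4]\times[-1,2]^{n-2}\times[-1,\varepsilon-1].\]
All states in $G$ have $y_1\geq2$ and $w\leq\varepsilon$.

The demonstrator depends on a number $s\in(0,1]$ that we fix below. During $[0,1]$, it moves $y_2$ to a nearest point of $s(\mathbb{Z}+\frac12)$ if $n\geq3$, and it waits if $n=2$. During $[1,2]$, it increases $y_1$ by $3$. Both motions use the profile $3t^2-2t^3$, so the input is continuous and $\norm{\tilde v}\leq5$. Throughout, $\tilde u=\tilde y$, so $w$ is constant. The end point $(y,w)$ satisfies (A) with $r=1$ and $o=(y,\min\{w,\varepsilon-1\})$. The system and the sets $X$ and $U$ do not depend on $\varepsilon$ or $s$.

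Along a demonstration, $A=0$, and in the linearization only $v$ acts, on $y$. With identity cost matrices, the Riccati solution is $\mathrm{diag}(1,\dots,1,1+T-t)$. So tracking applies $v=\tilde v-(y-\tilde y)$ and $u=\tilde y$. An initial error $\Delta=y-\tilde y$ becomes $\mathrm{e}^{-t}\Delta$ after time $t$.

Start from a state $(y,0)\in I$. Until the first switch, $\norm{\dot y}$ is bounded by a constant that depends only on $n$. Hence there is $\theta'\in(0,\theta_1]$, depending only on $n$ and $\theta_1$, such that $G$ is not reached before time $\theta'$. We have
\[w(\theta')=\tfrac12(1-\mathrm{e}^{-2\theta'})\norm{\Delta}^2,\]
and $w$ never decreases, whatever inputs are used later. So $G$ can be reached only if $\norm{\Delta}\leq C_1\sqrt\varepsilon$, where $C_1$ depends only on $\theta'$.

Let $s=5C_1\sqrt\varepsilon$, which is at most $1$ for small $\varepsilon$. The grid $(s\mathbb{Z})^{n-1}\cap[0,1]^{n-1}$ has at least $s^{-(n-1)}$ points. Each of them must be within $s/5$ of the point $\tilde y$ at which its tracking begins. The initial point of a demonstration is this close to at most one grid point. For $n\geq3$, the same holds for the whole demonstration. Indeed, its first part has length at most $s/2$, and $s/2+2s/5<s$. Its second part keeps distance at least $s/2$ from the grid. So at least $s^{-(n-1)}$ demonstrations are needed.

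\medskip\noindent\textbf{2.} For (b), take the state $y\in\R^n$, the inputs $u,v\in\R^n$, the system $\dot y=v$, and the running cost $P=\norm{y-u}^2$. Let $I=[0,1]^n$, and let $G$ be the closed unit neighbourhood of $[3,4]\times[-1,2]^{n-1}$. Let the demonstrator perform the two motions of part 1. Its demonstrations have cost zero, so it is $0$-optimal. The accumulated cost now plays the role of $w$. The argument of part 1, with $\eta$ in place of $\varepsilon$ and an $n$-dimensional grid, gives the bound $c\,\eta^{-n/2}$.

\medskip\noindent\textbf{3.} For (c), let $\chi$ be a smooth, odd, nondecreasing function that vanishes exactly on $[-1,1]$. With the input $u\in\R^n$, consider
\[\dot x_i=-\chi(x_i)\quad(i<n),\qquad\dot x_n=-\chi(x_n)-\delta+\norm{x-u}^2 .\]
Let $I=[-2,2]^n$, $G=[-3,3]^{n-1}\times[-3,0]$ and $T=3/\delta$. Let $\mu=\min\{1/4,\chi(3/2)/2\}$ and $\delta\leq\mu$. The demonstrator uses $\tilde u=\tilde x$. Along its demonstrations $B=0$, so the LQR gain vanishes and tracking applies $u=\tilde x(t)$.

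Along a demonstration, a coordinate with $|x_i|\geq3/2$ moves towards zero with speed at least $\mu$. So the demonstration stays in $I$, and $\Ball(\tilde x(1),\mu)\subseteq I$. The coordinate $x_n$ decreases with speed at least $\delta$ as long as $x_n\geq-1$, and it never crosses $-1$ upwards. Hence $\tilde x(T)\in G$, and (B) holds with $h=1$. An intermediate segment ends at $x_n>-\mu$, so it decreases $\Phi(x)=x_n$ by at least $\delta$. This gives (C). The derivatives of the system do not depend on $\delta$, so neither do $a$ and $\sigma$.

Let $x^*\in(0,1/2)^n$, and start the closed loop from $(x_1^*,\dots,x_{n-1}^*,1)$. The first $n-1$ coordinates stay constant, so the trajectory must pass through $x^*$ to reach $G$. Arbitrarily shortly before it first does so, there are times with $\dot x_n<0$, and hence with $\norm{x-u}<\sqrt\delta$. The stored segments form a compact set. So $x^*$ is within $\sqrt\delta$ of a point on one of them, and this point lies in $[-1,1]^n$.

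Every coordinate of a segment is monotone, so the segment meets the cube $[-1,1]^n$ during a single time interval. It has speed $\delta$ there, so this part has diameter at most $\delta$. It follows that $(0,1/2)^n$ is covered by one ball of radius $2\sqrt\delta$ per stored segment. Comparing volumes gives the bound $c\,\delta^{-n/2}$.
\end{proof}

\end{document}
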